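\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{fullpage}
\usepackage{hyperref}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\pP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathop{}\!\mathrm{d}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\ty}{\mathsf{t}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}

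\begin{document}

\title[Synchronization of Configurations]{Synchronization of Configurations in the Zero-Field SK Model Given Noisy Couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider the unperturbed zero-field Sherrington--Kirkpatrick model at any $\beta>1$, and let $J$ be a copy of its couplings with a fixed, arbitrarily small amount of Gaussian noise. We show that the replicas themselves, and not only their overlaps, synchronize with a uniform Ruelle probability cascade. For large $N$, up to independent signs and any fixed normalized $L^2$ error, finitely many replicas are one deterministic message passing function of $J$ and of Brownian motions on a cascade independent of $J$. Consequently, every bounded, Lipschitz, flip invariant observable of the replicas, with arbitrary dependence on $J$, is asymptotically a function of $J$ and the overlaps. Both statements fail without the noise. The law of the replicas given $J$ can also be sampled to any fixed Wasserstein accuracy in $O(N^2)$ operations.
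\end{abstract}
\maketitle

\section{Introduction}

Engler and Ko \cite{EK} recently proved that if a multi-species spin glass is enriched by a uniform Ruelle probability cascade (RPC) along a regular path, then its limiting overlaps are quantile transforms of the cascade overlaps. They compare this to inverse transform sampling. Overlaps, however, only record the distances between replicas. They do not say where the replicas lie in the hypercube, or how their positions depend on the couplings. In this note we prove an inverse transform for the configurations themselves.

We work with the zero-field Sherrington--Kirkpatrick (SK) model at any $\beta>1$, and we add nothing to its Hamiltonian. Instead, we reveal a noisy copy $J$ of the coupling matrix, where the noise level is fixed but as small as we like. The disorder that stays hidden does the work of the enrichment. We show that for large $N$, up to an arbitrarily small normalized $L^2$ error, any fixed number of replicas can be written as
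\[
(\sigma^\ell)_{\ell\le n}\approx\big(s_\ell\,F(J,B^\ell)\big)_{\ell\le n}.
\]
Here the $s_\ell$ are uniform signs, the $B^\ell$ are Brownian motions that branch along a uniform RPC, and all of these are independent of $J$. The map $F$ is deterministic and consists of a bounded number of multiplications by $J$ and coordinatewise operations.

This describes the conditional law of the random Gibbs measure given $J$, as seen by finitely many replicas. That law is a mean-field analogue of the metastate of Aizenman and Wehr \cite{AW}. The formula gives coordinates for the pure states, and it is a sampling algorithm. It also shows that, once $J$ is known, the overlaps and a global sign are the only macroscopic quantities that fluctuate.

\subsection{Setting}

Let $\Sigma_N=\{\pm1\}^N$. We write $\|x\|_N=|x|/\sqrt N$ for a vector, or a finite list of vectors, in $\R^N$, and $\|J\|$ for the operator norm. A GOE matrix is symmetric, with independent centered Gaussian entries of variance $(1+\delta_{ij})/N$ for $i\le j$. Fix $\beta>1$ and $\eps\in(0,1)$. For independent GOE matrices $J$ and $K$, set
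\[
A=\sqrt{1-\eps}\,J+\sqrt\eps\,K,\qquad H_A(\sigma)=\tfrac12\,\sigma\cdot A\sigma,\qquad G_A(\sigma)=Z_A^{-1}e^{\beta H_A(\sigma)}.
\]
Then $G_A$ is the usual SK Gibbs measure on $\Sigma_N$. We call $J$ visible and $K$ hidden. Given $(J,K)$, we sample $\bs=(\sigma^1,\dots,\sigma^n)$ from $G_A^{\otimes n}$, and we let $R$ be the array $R_{\ell,\ell'}=\sigma^\ell\cdot\sigma^{\ell'}/N$. The symbols $\pP$ and $\E$ refer to all sources of randomness.

Let $\zeta$ be the Parisi measure and $\zeta^{-1}$ its quantile function. By \cite[Theorem~1.1]{Lop}, the support of $\zeta$ is an interval $[0,q_*]$ with $0<q_*<1$, and its only atom is at $q_*$. Put $r_*=\beta^2q_*$. We write $U=(U_{\ell,\ell'})_{\ell\ne\ell'}$ for the overlap array of the RPC whose overlap distribution is uniform on $[0,1]$; see \cite[Chapter~2]{PBook}.

\begin{defn}
A \emph{tree} is a symmetric array $\br=(r_{\ell,\ell'})_{\ell,\ell'\le n}$ with $r_{\ell,\ell}=\infty$, off-diagonal entries in $[0,r_*]$, and $r_{\ell,\ell''}\ge\min(r_{\ell,\ell'},r_{\ell',\ell''})$. An \emph{$\br$-seed} is a family $B=(B^\ell_r)_{\ell\le n,\,r\ge0}$ with values in $(\R^2)^N$ whose $2N$ coordinates are independent centered Gaussian processes with covariance $\min(r,r',r_{\ell,\ell'})$.
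\end{defn}

Thus $B^\ell$ and $B^{\ell'}$ are Brownian motions that agree until time $r_{\ell,\ell'}$ and then move independently.

\begin{defn}
A \emph{program} is a finite list of instructions that does not depend on $N$. Its \emph{inputs} are finitely many vectors $\int f\cdot\dd B^\ell\in\R^N$, with deterministic $f\in L^2([0,\infty);\R^2)$. Each instruction forms a new vector, either by multiplying an earlier vector by $J$, or by applying a Lipschitz function $\R^p\to\R$ coordinatewise to earlier vectors. The last vector is the output $F(J,B^\ell)$. The program \emph{stops at time $r$} if all the functions $f$ vanish after $r$.
\end{defn}

Our main result is that a single program produces the replicas from the cascade.

\begin{theo}[Synchronization of configurations]\label{thm:main}
Let $\beta>1$, $\eps\in(0,1)$ and $\delta>0$. There is a program $F$ with values in $[-1,1]^N$ with the following property. For every fixed $n\ge1$, one can couple $(J,K,\bs)$, for each $N$, with a triple $(U,s,B)$ so that:
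\begin{enumerate}
\item $U$ is a uniform RPC array and $s$ is an independent uniform element of $\{\pm1\}^n$. Given $(U,s)$, $B$ is a seed for the tree $\beta^2\zeta^{-1}(U)$. The triple is independent of $J$.
\item For $\ell\ne\ell'$, we have $R_{\ell,\ell'}-s_\ell s_{\ell'}\zeta^{-1}(U_{\ell,\ell'})\to0$ in $L^2$ as $N\to\infty$.
\item For every $\ell\le n$,
\[
\limsup_{N\to\infty}\E\big\|\sigma^\ell-s_\ell F(J,B^\ell)\big\|_N^2\le\delta .
\]
\end{enumerate}
\end{theo}

The next theorem collects three consequences. For $\kappa>0$, let $m_\kappa(\sigma)$ be the barycenter of $G_A$ conditioned on $\{\sigma':\sigma\cdot\sigma'/N>q_*-\kappa\}$. For small $\kappa$, this is the magnetization vector of the pure state containing $\sigma$.

\begin{theo}\label{thm:cons}
Let $\beta>1$ and $\eps\in(0,1)$, and fix $n\ge1$ and $\delta>0$.
\begin{enumerate}
\item \textup{(Observables.)} Let $\phi_N(J,\bs)\in[-1,1]$ be measurable functions such that $\phi_N(J,-\bs)=\phi_N(J,\bs)$ and $|\phi_N(J,\bs)-\phi_N(J,\tilde\bs)|\le\sum_\ell\|\sigma^\ell-\tilde\sigma^\ell\|_N$. Then
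\[
\lim_{N\to\infty}\E\Var\big(\phi_N(J,\bs)\mid J,R\big)=0 .
\]
\item \textup{(Pure states.)} There is a program $F_*$ that stops at time $r_*$ such that, for every small enough $\kappa>0$, some coupling with properties (1) and (2) of Theorem~\ref{thm:main} satisfies
\[
\limsup_{N\to\infty}\E\big\|m_\kappa(\sigma^\ell)-s_\ell F_*(J,B^\ell)\big\|_N^2\le\delta\qquad\text{for all }\ell\le n.
\]
\item \textup{(Sampling.)} Let $\mathcal W$ be the transport distance on $\Sigma_N^n$ whose cost is the fraction of unequal spins. There is a randomized algorithm with input $J$, using $O(N^2)$ arithmetic operations and $O(N)$ evaluations of fixed functions, whose output law $\nu_J$ satisfies
\[
\limsup_{N\to\infty}\E\,\mathcal W\big(\nu_J,\ \E[G_A^{\otimes n}\mid J]\big)\le\delta .
\]
\end{enumerate}
\end{theo}

\begin{rem}
Part (1) assumes no regularity in $J$ and no symmetry between sites. For example, $\phi_N$ may involve the distance to any symmetric set of configurations chosen after looking at $J$.
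\end{rem}

\begin{rem}
The condition $\eps>0$ is necessary. Suppose that $J=A$, and take $n=1$ and $\phi_N(A,\sigma)=\frac12\int(\sigma\cdot\sigma'/N)^2\dd G_A(\sigma')$. The expected conditional variance is
$\frac14\E[R_{1,2}^2R_{1,3}^2-R_{1,2}^2R_{3,4}^2]$.
By the Ghirlanda--Guerra identities of \cite{AL2}, this tends to $\Var_\zeta(q^2)/24>0$. So Theorem~\ref{thm:cons}(1) fails at $\eps=0$, and so does Theorem~\ref{thm:main}, from which we deduce it.
\end{rem}

\begin{rem}
The length of $F$ depends on $(\beta,\eps,\delta)$, and we obtain no rates. The construction uses that the support of $\zeta$ has no gap. We make no claim for other mixtures or for a nonzero field.
\end{rem}

\subsection{Background}
Synchronization of overlaps was introduced by Panchenko \cite{PMult}, who derived it from ultrametricity \cite{PUltra} after a perturbation. Engler and Ko \cite{EK} removed the perturbation for enriched models, using the conditional variance bound of Boursier and Mourrat \cite{BM}. For the SK model itself, Aronow and Lopatto \cite{AL2} proved that the overlap array converges to an RPC up to signs, and Lopatto \cite{Lop} proved full replica symmetry breaking for all $\beta>1$. We use both results. Auffinger and Jagannath \cite{AJ} described the law of finitely many spins in generic models by branching Parisi diffusions. These results concern overlaps, or averages over the disorder, and they do not locate the replicas once the couplings are given. The principle that every reasonable notion of distance between replicas is a function of the overlap is known as overlap equivalence \cite{PRT}, and Theorem~\ref{thm:cons}(1) is a general form of it.

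Our programs descend from two algorithms. Montanari \cite{Mon} used message passing along the Parisi diffusion to find near-maximizers of $H_A$. El Alaoui, Montanari and Sellke \cite{EMS} combined message passing with stochastic localization to sample $G_A$ in Wasserstein distance, and together with \cite{Cel} this covers $\beta<1$. Samplers in total variation are now known in that range \cite{LSS}. For $\beta>1$, it is shown in \cite{EMS} that disorder chaos prevents every stable algorithm from sampling $G_A$. Theorem~\ref{thm:cons}(3) shows that this obstruction disappears, at every $\beta>1$, after averaging over any fixed amount of noise.

Several tools below are borrowed. The log-concavity of the disorder given a Gibbs sample comes from Aronow and Lopatto \cite{AL1}, and it also drives the estimate of \cite{BM}. We use it through a transport inequality. Lemma~\ref{lem:SE} is a form of state evolution \cite{Bol,BayM}, written in the spirit of \cite{Yang}. The proof of Lemma~\ref{lem:types} combines the monotonicity of Gaussian correlations, as in \cite{Cha}, with the arguments behind stochastic stability and the Ghirlanda--Guerra identities \cite{AC,GG}.

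\subsection{Intuition behind the proof}
As we descend the tree of states, the local field of a spin follows the Parisi diffusion. Part of its driving noise comes from $J$ and part from $K$. To someone who only sees $J$, the second part looks like a fresh Gaussian field on the branches. This is the enrichment with path $\eps\beta^2\zeta^{-1}$ that appears in Guerra's interpolation \cite{Gue}. The first part is a feedback, since it is $J$ applied to the magnetizations. The SK model is marginally stable, so the feedback through all of $A$ has gain one. The feedback through $J$ has gain $1-\eps$, and is therefore a contraction. Its fixed point is the map that our programs approximate.

If we manufacture the seed from $K$, then the output has nearly the equilibrium energy and entropy, so its relative entropy per spin with respect to $G_A$ is small. This alone does not locate the Gibbs measure, because any one of the dominant pure states has the same property. We therefore reverse the conditioning. Given the replicas, the disorder is strongly log-concave, so we can turn the output into an exact Gibbs sample by moving the matrices slightly. A program of fixed length hardly notices this change. The fixed point is what lets us use a very long program for the entropy estimate and a fixed one for this last step.

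Estimates at scale $N$ cannot detect the weights of the states. We take the law of the weights from \cite{AL2}, and show separately that $J$ carries no information about them.

\section{Construction of the program}

We will use the following bound, which follows by induction on the instructions. Write $F(J,w)$ for the output on the inputs $w$. If $\|J\|,\|J'\|\le3$, then
\begin{equation}\label{eq:lip}
\|F(J,w)-F(J',w')\|_N\le C_F\big(\|w-w'\|_N+(1+\|w\|_N)\|J-J'\|\big).
\end{equation}
The norm of a GOE matrix has bounded moments and is at most $3$ with probability tending to one.

\subsection{The Parisi diffusion}
Let $\alpha(r)=\zeta([0,r/\beta^2])$ for $r\ge0$, and let $\Phi$ solve
\[
\partial_r\Phi+\tfrac12\big(\Phi_{xx}+\alpha\Phi_x^2\big)=0,\qquad \Phi(r,x)=\log\cosh x+\tfrac12(\beta^2-r)\quad\text{for }r\ge r_*.
\]
Given a standard Brownian motion $V$, define
\begin{equation}\label{eq:X}
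\dd X_r=\alpha(r)\Phi_x(r,X_r)\dd r+\dd V_r,\quad X_0=0,\qquad M_r=\Phi_x(r,X_r),\quad D_r=\Phi_{xx}(r,X_r),
\end{equation}
and put $\Gamma(r)=\E M_r^2$ and $\chi(r)=\E D_r$. We recall some standard facts; see \cite{AuC} and \cite[Section~2]{Lop}. The function $\Phi$ is even in $x$. Its $x$-derivatives of positive order are bounded and jointly continuous, with $|\Phi_x|\le1$ and $0<\Phi_{xx}\le1$. Moreover,
\[
\dd M=D\dd V,\qquad\Gamma'=\E D^2,\qquad\chi'=-\alpha\Gamma',\qquad\Gamma(\beta^2q)=q\ \text{ for }q\in\operatorname{supp}\zeta .
\]
Guerra's bound \cite{Gue} states that
\begin{equation}\label{eq:guerra}
\frac1N\E\log Z_A\le\mathcal P:=\log2+\Phi(0,0)-\frac{\beta^2}2\int_0^1q\,\zeta([0,q])\dd q .
\end{equation}
We run the diffusion for all $r\ge0$. The times after $r_*$ will produce the thermal fluctuations inside a pure state. We first check that stability persists there, and we split $\mathcal P$ into an energy and an entropy.

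\begin{lem}\label{lem:parisi}
The function $\lambda(r)=r-\beta^2\Gamma(r)$ vanishes on $[0,r_*]$ and is non-decreasing. The limit $S=M_\infty$ belongs to $\{\pm1\}$ almost surely. Finally, $\mathcal P=\mathcal E+\mathcal S$, where
\[
\mathcal E=\beta^2\int_0^\infty\chi\dd\Gamma,\qquad\mathcal S=\frac12\int_0^\infty(1-\Gamma)\dd\lambda .
\]
\end{lem}

\begin{proof}
Since $\operatorname{supp}\zeta=[0,q_*]$, we have $\lambda=0$ on $[0,r_*]$, and hence $\lambda'(r_*)=0$. It is enough to show that $\Gamma''\le0$ for $r>r_*$. In this range $M=\tanh X$ and $D=1-M^2$, so It\^o's formula gives $\Gamma''=\E[(1-M^2)^2(6M^2-2)]$. By Girsanov's theorem and the equation for $\Phi$, the density of $(X_t)_{t\le r}$ with respect to Wiener measure is
\[
\exp\Big(\int_0^r\alpha(t)\dd\big[\Phi(t,X_t)\big]\Big)=\exp\Big(\Phi(r,X_r)-\int_{[0,r_*]}\Phi(t,X_t)\dd\alpha(t)\Big).
\]
Thus $X_r$ has a density $\cosh(x)f(x)$, where $f$ is even. It is also log-concave, by the convexity of $\Phi$ and Pr\'ekopa's theorem applied to Riemann sums of the last integral. So $f$ is non-increasing in $|x|$. If $6\tanh^2x_0=2$, then
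\[
\Gamma''(r)=\int\sech^3(x)\,(6\tanh^2x-2)f(x)\dd x\le f(x_0)\int(4\sech^3x-6\sech^5x)\dd x=-\frac\pi4f(x_0)\le0 .
\]
For $r\ge r_*$ we also have $\chi=1-\Gamma$ and $\Gamma'\ge(1-\Gamma)^2$. Hence $\Gamma(\infty)=1$ and $|S|=1$.

By It\^o's formula, $\E[X_rM_r-\Phi(r,X_r)]$ has derivative $\chi+\alpha\Gamma/2$. The function $x\tanh x-\log\cosh x$ is bounded and tends to $\log2$ at infinity, so
\[
\log2+\Phi(0,0)=\frac{\beta^2}2+\int_0^\infty\Big(\chi+\frac{\alpha\Gamma}2-\frac12\Big)\big(\beta^2\dd\Gamma+\dd\lambda\big).
\]
Integration by parts gives $\mathcal E=\beta^2\int\alpha\Gamma\dd\Gamma=\beta^2\int_0^1q\,\zeta([0,q])\dd q$. On the support of $\dd\lambda$ the integrand above is $(1-\Gamma)/2$. The right side is therefore $\frac32\mathcal E+\mathcal S$, and subtracting $\frac12\mathcal E$ gives $\mathcal P$.
\end{proof}

\subsection{The one-site model}
Fix a tree $\br$. Let $\Omega$ be the probability space generated by an $\br$-seed $b$ with $N=1$ and an independent sequence of standard Gaussians. Mapping an orthonormal basis of $L^2(\Omega)$ onto this sequence defines a linear isometry
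\[
W:L^2(\Omega)\to L^2(\Omega)
\]
whose range is a centered Gaussian family independent of $b$. We evaluate a program on $\Omega$ by replacing $B$ with $b$ and $J$ with $W+W^*$. Each vector $v$ of the program then has a \emph{limit value} $\bar v\in L^2(\Omega)$. We write $\bar F^\ell$ for the limit value of $F(J,B^\ell)$.

\begin{lem}\label{lem:SE}
Let $B$ be an $\br$-seed independent of $J$. Let $v_1,\dots,v_k$ be vectors produced by programs run on any of $B^1,\dots,B^n$. For every continuous $\psi$ of at most quadratic growth,
\[
\frac1N\sum_{i\le N}\psi(v_{1,i},\dots,v_{k,i})\to\E\psi(\bar v_1,\dots,\bar v_k)\qquad\text{in }L^1 .
\]
If $f$ is a limit value of a program, then $Wf$ is a limit value of a program with the same inputs.
\end{lem}

\begin{proof}
We join the instructions into one list and use induction along it. Convergence in probability suffices, since each $\|v_j\|_N$ is bounded by a polynomial in $\|J\|$ and the norms of the inputs. The inputs are covered by the law of large numbers, and Lipschitz instructions are immediate.

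Let $u_1,\dots,u_p$ be the vectors multiplied by $J$ so far, and let $E$ be the span of their limit values. We add to the induction the claim that all limit values so far are measurable with respect to $b$ and $W(E)$. If $f$ is such a value and $f'\perp E$, then $Wf'$ is centered and independent of $f$. Hence $W^*f\in E$. This propagates the claim, and it proves the last assertion because $Wf=(W+W^*)f-W^*f$.

Suppose that the next instruction computes $Ju$. After subtracting a fixed combination of the $u_j$, we may assume that $\bar u\perp E$. If $\bar u=0$, then $\|Ju\|_N\to0$, and replacing $Ju$ by zero changes all later vectors by $o(1)$. We discard such instructions, so the $\bar u_j$ are orthogonal and nonzero. With $\Pi$ the projection onto the span of the $u_j$, write
\[
Ju=\Pi Ju+(1-\Pi)J\Pi u+(1-\Pi)J(1-\Pi)u .
\]
We have $u_j\cdot Ju/N=Ju_j\cdot u/N\to\E[\bar u\,W\bar u_j]=\E[\bar u_jW^*\bar u]$. So the first term is, up to $o(1)$, the combination of the $u_j$ that represents $W^*\bar u$. The second term is $o(1)$ because $\|\Pi u\|_N\to0$. Given the earlier vectors, $(1-\Pi)J(1-\Pi)$ is distributed as if $J$ were a fresh GOE matrix. So the third term is $\|\bar u\|_{L^2}\,g+o(1)$, with $g$ a standard Gaussian vector independent of the earlier vectors. This matches $W\bar u$, which has variance $\|\bar u\|_{L^2}^2$ and is independent of the earlier limit values. The law of large numbers completes the step.
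\end{proof}

Let $\cL^\ell_r$ be the $L^2$ closure of the limit values of programs that run on $b^\ell$ and stop at time $r$. This space is stable under Lipschitz functions and under $W$. Let $\cF_r$ be the completed $\sigma$-algebra generated by $\cL^1_r,\dots,\cL_r^n$. By the proof above, it is also generated by $(b_t)_{t\le r}$ and the spaces $W\cL^\ell_r$. These lie in the Gaussian space $\mathbb G$ spanned by $b$ and the range of $W$, where orthogonality implies independence. This has two consequences.
\begin{itemize}
\item The increments of $b$ after time $r$, together with all $Wf$ for $f\perp L^2(\cF_r)$, are independent of $\cF_r$.
\item Any two continuous $(\cF_r)$-martingales with values in $\mathbb G$, started at zero, have a deterministic bracket, equal to their covariance.
\end{itemize}
From the two components of the seed we define a hidden noise and a thermal noise,
\[
Y^\ell_r=\int_0^r\sqrt{\Gamma'(t)}\dd b^{\ell,1}_t,\qquad L^\ell_r=\int_0^r\sqrt{\lambda'(t)}\dd b^{\ell,2}_t .
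\]
We use the same letters for the corresponding vectors built from $B$. Put $\theta=\beta\sqrt{1-\eps}$.

\begin{lem}[Fixed point]\label{lem:fixed}
There are standard $(\cF_r)$-Brownian motions $V^1,\dots,V^n$ with values in $\mathbb G$ such that, if $M^\ell$ is given by \eqref{eq:X} and $S^\ell=M^\ell_\infty$, then
\begin{equation}\label{eq:fixed}
V^\ell_r=\theta\,WM^\ell_r+\beta\sqrt\eps\,Y^\ell_r+L^\ell_r .
\end{equation}
They have the following properties.
\begin{enumerate}
\item[(i)] $\E V^\ell_rV^{\ell'}_{r'}=\min(r,r',r_{\ell,\ell'})$.
\item[(ii)] For $r\le\infty$ and $\eta>0$, there is a program with values in $[-1,1]^N$ that stops at time $r$ and satisfies $\|\bar F^\ell-M^\ell_r\|_{L^2}\le\eta$. The program and its error do not depend on $n$, $\br$ or $\ell$.
\item[(iii)] The map $\eps\mapsto S^\ell\in L^2(\Omega)$ is continuous on $(0,1)$.
\end{enumerate}
\end{lem}

\begin{proof}
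Fix $\ell$. Let $\mathcal V$ be the set of standard $(\cF_r)$-Brownian motions with $V_r\in\mathbb G\cap\cL^\ell_r$ for all $r$. It contains $b^{\ell,1}$ and is closed under $L^2$ limits. For $V\in\mathcal V$, define $M$ by \eqref{eq:X} and let $\Lambda V$ be the right side of \eqref{eq:fixed}. The Euler scheme shows that $M_r\in\cL^\ell_r$. Since $M$ is a martingale, the increments of $\Lambda V$ are independent of the past. Its variance is $\beta^2\Gamma+\lambda=r$. Thus a continuous version of $\Lambda V$ belongs to $\mathcal V$.

For $V,\tilde V\in\mathcal V$, the function $a(r)=\E(V_r-\tilde V_r)^2$ is non-decreasing and Lipschitz, and the bracket of $V$ and $\tilde V$ is $r-a(r)/2$. Therefore
\[
\E(\Lambda V_r-\Lambda\tilde V_r)^2=\theta^2\,\E(M_r-\tilde M_r)^2=\theta^2\int_0^r\E(D_t-\tilde D_t)^2\dd t+\theta^2\int_0^r\E[D_t\tilde D_t]\dd a(t).
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:parisi},
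\begin{equation}\label{eq:gain}
0\le\theta^2\,\E[D_t\tilde D_t]\le\theta^2\Gamma'(t)\le1-\eps .
\end{equation}
Gronwall's lemma gives $\E(D_t-\tilde D_t)^2\le C\,\E(X_t-\tilde X_t)^2\le C_T\,a(t)$ for $t\le T$. Hence
\[
\E(\Lambda V_r-\Lambda\tilde V_r)^2\le(1-\eps)a(r)+\beta^2C_T\int_0^ra(t)\dd t,\qquad r\le T .
\]
For large $c$, the map $\Lambda$ is thus a contraction for the distance $\sup_{r\le T}(e^{-cr}a(r))^{1/2}$. Its iterates, started from $b^{\ell,1}$, converge for every $T$ to a solution $V^\ell\in\mathcal V$ of \eqref{eq:fixed}.

The contraction is locally uniform in $\eps$ and $\Lambda$ is continuous in $\eps$, so $M^\ell_T$ is continuous in $\eps$. This gives (iii), because $\E(S^\ell-M^\ell_T)^2=1-\Gamma(T)$. The approximation in (ii) holds because $M^\ell_r\in\cL^\ell_r$, and we may truncate the output to $[-1,1]$. By Lemma~\ref{lem:SE} and its proof, the joint law of the limit values on one Brownian motion $b^\ell$, and the action of $W$ on them, do not depend on $(n,\br,\ell)$. So the whole iteration is a copy of the one for $n=1$, which completes (ii).

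For (i), the iterates for $\ell$ and $\ell'$ agree up to time $r_{\ell,\ell'}$, and so do their limits. After that time, \eqref{eq:fixed} shows that $\rho(r)=\E V^\ell_rV^{\ell'}_r$ satisfies $\rho'=\theta^2\E[D^\ell D^{\ell'}]\,\rho'$ almost everywhere. By \eqref{eq:gain}, $\rho'=0$.
\end{proof}

Taking brackets in \eqref{eq:fixed}, we get for the increments over any interval $I$ that
\begin{equation}\label{eq:brackets}
\E[\Delta M\,W\Delta M]=\theta\int_I\chi\dd\Gamma,\quad
\E[\Delta M\,\Delta Y]=\beta\sqrt\eps\int_I\chi\dd\Gamma,\quad
\E[\Delta M\,\Delta L]=\int_I(1-\Gamma)\dd\lambda .
\end{equation}

\subsection{The hidden disorder as an enrichment}
We now build the seed out of $K$, in such a way that the output has the right energy for the full matrix $A$.

\begin{lem}\label{lem:embed}
Let $\br$ be a tree and $\eta>0$. There is a program $F_\sharp$ with $\|\bar F_\sharp^\ell-S^\ell\|_{L^2}\le\eta$ for which the following holds when $N$ is large. One can couple $(J,K)$ with an $\br$-seed $B$ independent of $J$, so that the configurations $\sigma_\sharp^\ell=\sgn F_\sharp(J,B^\ell)$ satisfy
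\[
\KL\big(\Law(J,K,\bs_\sharp)\,\big|\,\Law(J,K,\bs)\big)\le\eta N .
\]
Here $\sgn$ acts coordinatewise and $\sgn0=1$.
\end{lem}

\begin{proof}
\textit{Step 1: The coupling.} Fix $T>r_*$ and a small $h$ such that $\Gamma(T)/h$ is an integer. Let $0=r_0<\dots<r_p=T$ consist of the times at which $\Gamma$ is a multiple of $h$, together with the branching times $r_{\ell,\ell'}$. Write $\Delta_j$ for the increment over $[r_{j-1},r_j]$, and put $\gamma_j=\Delta_j\Gamma\in(0,h]$. By Lemma~\ref{lem:fixed}(ii), choose programs that stop at time $r_j$ and whose outputs $m^\ell_j$ have limit values within $\eta'$ of $M^\ell_{r_j}$, with $m^\ell_0=0$. Choose $F_\sharp$ with limit value within $\eta'$ of $S^\ell$. We write $\approx$ for an error that vanishes in $L^1$ when $N\to\infty$ and then $\eta'\to0$.

An \emph{edge} is a pair $(\ell,j)$ with $1\le j\le p$, where $(\ell,j)$ and $(\ell',j)$ are identified if $r_j\le r_{\ell,\ell'}$. An $\br$-seed is equivalent to the following independent pieces: one standard Gaussian vector $g_e=\Delta_jY^\ell/\sqrt{\gamma_j}$ for each edge $e=(\ell,j)$, the part of the first components orthogonal to these vectors, and the second components. We sample the last two pieces, and auxiliary standard Gaussian vectors $\xi_e$, independently of each other and of $(J,K)$.

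We define the $g_e$ one at a time, in order of increasing $j$. Call $j$ \emph{linked} if $j\ge2$ and $r_{j-1}$ is not a branching time. If $j$ is not linked, put $g_e=\xi_e$. If it is linked, the vector $m^\ell_{j-1}-m^\ell_{j-2}$ is already determined. Let $u_e$ be the unit vector obtained from it by Gram--Schmidt against the earlier $u_{e'}$, with any measurable choice in degenerate cases. Let $\Pi_e$ project onto the orthogonal complement of $u_e$ and the earlier $u_{e'}$, and put
\[
g_e=\sqrt N\,\Pi_eKu_e+(1-\Pi_e)\xi_e .
\]
Condition on $J$, on the two independent pieces of the seed, and on the earlier $Ku_{e'}$ and $\xi_{e'}$. On the orthogonal complement of the earlier $u_{e'}$, the matrix $K$ is then still distributed as a GOE matrix. Hence $g_e$ is conditionally standard Gaussian, and $u_e\cdot Ku_e$ is centered with variance $2/N$. In particular, $B$ is an $\br$-seed independent of $J$, and Lemma~\ref{lem:SE} applies. Since $|S^\ell|=1$, it gives $\|\sigma_\sharp^\ell-F_\sharp(J,B^\ell)\|_N\approx0$.

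\textit{Step 2: Energy.} By Lemma~\ref{lem:SE} and \eqref{eq:brackets},
\[
\frac1NH_J(\sigma_\sharp^\ell)\approx\frac12\E[S^\ell(W+W^*)S^\ell]=\theta\int_0^\infty\chi\dd\Gamma .
\]
For linked $j$, distinct edges $(\ell,j)$ have distinct predecessors $(\ell,j-1)$. The increments of $M$ on distinct edges are orthogonal by Lemma~\ref{lem:fixed}(i). It follows that
\[
\big\|\sqrt{N\gamma_{j-1}}\,u_{(\ell,j)}-(m^\ell_{j-1}-m^\ell_{j-2})\big\|_N\approx0 .
\]
Let $x=\sum_{j\text{ linked}}\sqrt{N\gamma_{j-1}}\,u_{(\ell,j)}$. Then $\|x\|_N\le1$, and $\|\sigma_\sharp^\ell-x\|_N^2$ is at most $1-\Gamma(T)+C_nh$ up to an error $\approx0$. For linked $j<k$, the definition of $g_e$ gives
\[
u_{(\ell,k)}\cdot Ku_{(\ell,j)}=\frac{u_{(\ell,k)}\cdot g_{(\ell,j)}}{\sqrt N}\approx\frac{\E[\Delta_{k-1}M^\ell\,\Delta_jY^\ell]}{\sqrt{\gamma_{k-1}\gamma_j}} ,
\]
and the right side vanishes unless $k=j+1$. Therefore
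\[
\frac1NH_K(x)\approx\sum_{j,\,j+1\text{ linked}}\sqrt{\frac{\gamma_{j-1}}{\gamma_j}}\;\E[\Delta_jM^\ell\,\Delta_jY^\ell]\ge\beta\sqrt\eps\int_0^T\chi\dd\Gamma-C_nh .
\]
The inequality holds because each expectation lies in $[0,h]$, and all but $C_n$ indices $j$ occur in the sum with $\gamma_{j-1}=\gamma_j$. Also $|H_K(\sigma^\ell_\sharp)-H_K(x)|\le N\|K\|\,\|\sigma^\ell_\sharp-x\|_N$. We take the limits in the order
\begin{equation}\label{eq:order}
N\to\infty,\qquad\eta'\to0,\qquad h\to0,\qquad T\to\infty .
\end{equation}
Since $\sqrt{1-\eps}\,\theta+\beta\eps=\beta$, we obtain $\liminf\beta\,\E H_A(\sigma^\ell_\sharp)/N\ge\mathcal E$.

\textit{Step 3: Entropy.} Let $\mathcal H$ be generated by $J$, $K$, the $\xi_e$, and the orthogonal part of the first components of the seed. The second components are independent of $\mathcal H$. Given $\mathcal H$, their values up to time $r_j$ determine all the $m^\ell_j$. The processes $L^1,\dots,L^n$ are independent, because they vanish until $r_*$. So for each fixed $\tilde\bs\in\Sigma_N^n$, the variable
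\[
\Xi(\tilde\bs)=\sum_{\ell\le n}\sum_{j\le p}\Big((\tilde\sigma^\ell-m^\ell_{j-1})\cdot\Delta_jL^\ell-\tfrac12|\tilde\sigma^\ell-m^\ell_{j-1}|^2\Delta_j\lambda\Big)
\]
satisfies $\E[e^{\Xi(\tilde\bs)}\mid\mathcal H]=1$. With $\mu(\tilde\bs)=\pP(\bs_\sharp=\tilde\bs\mid\mathcal H)$, we get
\[
\E\big[\mu(\bs_\sharp)e^{\Xi(\bs_\sharp)}\big]\le\E\sum_{\tilde\bs}\mu(\tilde\bs)e^{\Xi(\tilde\bs)}=1 .
\]
By Jensen's inequality, the conditional Shannon entropies satisfy
$\Ent(\bs_\sharp\mid J,K)\ge\Ent(\bs_\sharp\mid\mathcal H)\ge\E\,\Xi(\bs_\sharp)$.
Lemma~\ref{lem:SE} and \eqref{eq:brackets} give
\[
\frac{\Xi(\bs_\sharp)}{nN}\approx\int_0^T(1-\Gamma)\dd\lambda-\frac12\sum_j\big(1-\Gamma(r_{j-1})\big)\Delta_j\lambda ,
\]
which tends to $\mathcal S$ along \eqref{eq:order}.

\textit{Step 4: Conclusion.} The pair $(J,K)$ has the same law on both sides, so the relative entropy equals
\[
n\,\E\log Z_A-\beta\sum_\ell\E H_A(\sigma^\ell_\sharp)-\Ent(\bs_\sharp\mid J,K).
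\]
By \eqref{eq:guerra} and Lemma~\ref{lem:parisi}, after division by $N$ its upper limit along \eqref{eq:order} is at most $n(\mathcal P-\mathcal E-\mathcal S)=0$.
\end{proof}

\section{Synchronization}

We begin with the consequences of conditional log-concavity. A GOE matrix is a standard Gaussian vector for the norm $|J|_*^2=\frac N2\operatorname{Tr}J^2$, and $\|J\|^2\le2|J|_*^2/N$. Let $\mathcal W_2$ be the quadratic transport distance for this norm on pairs of matrices. Let $\pi_{\bs}$ be the conditional law of $(J,K)$ given $\bs$, and let $d(\bs,\tilde\bs)$ be the fraction of sites $i$ with $(\sigma^\ell_i)_{\ell}\ne(\tilde\sigma^\ell_i)_{\ell}$.

\begin{lem}\label{lem:logconcave}
\begin{enumerate}
\item[(i)] For every probability measure $\nu$, we have $\mathcal W_2^2(\nu,\pi_{\bs})\le2\KL(\nu\mid\pi_{\bs})$.
\item[(ii)] We have $\mathcal W_2^2(\pi_{\bs},\pi_{\tilde\bs})\le4\beta^2n^2N\,d(\bs,\tilde\bs)$.
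\item[(iii)] If $t_N=1+O(1/N)$, then $G_{t_NA}/G_A$ is bounded by a constant on $\{\|A\|\le3\}$, and its value at $\sigma^1$ tends to $1$ in probability.
\end{enumerate}
\end{lem}

\begin{proof}
The density of $\pi_{\bs}$ with respect to the standard Gaussian measure is proportional to $\exp(\beta\sum_\ell H_A(\sigma^\ell)-n\log Z_A)$, which is log-concave. So $\pi_{\bs}$ satisfies the Poincar\'e, log-Sobolev and transport inequalities with the Gaussian constants \cite{BGL}. This gives (i).

The logarithm of $\dd\pi_{\tilde\bs}/\dd\pi_{\bs}$ is affine. Its squared slope is the Gaussian variance of $\beta\sum_\ell(H_A(\tilde\sigma^\ell)-H_A(\sigma^\ell))$, which is at most $4\beta^2n^2Nd(\bs,\tilde\bs)$. The log-Sobolev inequality and (i) give (ii).

For (iii), take $n=1$. The Poincar\'e inequality gives $\Var(H_A(\sigma^1)\mid\sigma^1)\le N/2$. The conditional mean does not depend on $\sigma^1$, because the law of $A$ is invariant under conjugation by diagonal sign matrices. So $\beta(t_N-1)(H_A(\sigma^1)-\E H_A(\sigma^1))\to0$ in probability. This exponent is bounded uniformly over configurations when $\|A\|\le3$, and (iii) follows.
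\end{proof}

The \emph{type} $\ty(\bs)$ is the empirical law of the columns $(\sigma^\ell_i)_{\ell\le n}$, $i\le N$. We compare types in total variation. For a tree $\br$ and signs $s$, let $\ty_{\br,s}$ be the law of $(s_\ell S^\ell)_{\ell\le n}$. By Lemma~\ref{lem:fixed}(i), this is the law obtained by driving \eqref{eq:X} with Brownian motions that branch along $\br$. It is continuous in $\br$, since $S$ is an $L^2$ limit of Lipschitz functions of finitely many values of $V$. Its overlaps are
\begin{equation}\label{eq:overlap}
\E[s_\ell S^\ell\,s_{\ell'}S^{\ell'}]=s_\ell s_{\ell'}\Gamma(r_{\ell,\ell'})=s_\ell s_{\ell'}\,r_{\ell,\ell'}/\beta^2,\qquad\ell\ne\ell' .
\end{equation}

To identify the law of the type we use three known results. Let $G$ be the RPC with overlap distribution $\zeta$. It is a random measure on the sphere of squared radius $q_*$ in a Hilbert space, and the array $Q_{\ell,\ell'}=y^\ell\cdot y^{\ell'}$ of its samples has the law of $\zeta^{-1}(U)$.
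\begin{enumerate}
\item[(A)] The off-diagonal overlap array of the zero-field SK model converges in law to $(s_\ell s_{\ell'}Q_{\ell,\ell'})$, with independent uniform signs \cite[Theorem~1.2]{AL2}.
\item[(B)] Let $z_1,\dots,z_k$ be independent Gaussian fields with covariance $\beta^2y\cdot y'$. Sample $y^1,\dots,y^n$ from $G$ reweighted by $\prod_i\cosh z_i(y)$. Then the law of $Q$ is unchanged. Given $Q$, the vectors $(z_i(y^\ell))_{\ell\le n}$ are independent copies of $(X^\ell_{r_*})_{\ell\le n}$, where the diffusions branch along $\beta^2Q$. For finitely supported $\zeta$ this is the Bolthausen--Sznitman invariance \cite{BS}, and it extends by continuity in $\zeta$; see \cite{AJ}.
\item[(C)] An ultrametric, weakly exchangeable array that satisfies the Ghirlanda--Guerra identities with overlap distribution $\zeta$ has the law of $Q$ \cite[Theorem~2.13]{PBook}.
\end{enumerate}
We also use the usual continuity principle. If a Gibbs measure is reweighted by exponentials of independent Gaussian fields, whose covariances are continuous functions of the overlap, then the resulting averages are continuous in the law of the original overlap array. One truncates the denominator and approximates its reciprocal by polynomials, as in the proof of \cite[Theorem~1.3]{PBook}. The excess variance caused by the self-overlap being $1$ rather than $q_*$ contributes constant factors that cancel.

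The next lemma says that $J$ carries no information about the cascade.

\begin{lem}\label{lem:types}
Let $\br=\beta^2\zeta^{-1}(U)$, and let $s$ be independent uniform signs. For every continuous $\psi$,
\[
\E[\psi(\ty(\bs))\mid J]\to\E\psi(\ty_{\br,s})\qquad\text{in }L^2 .
\]
\end{lem}

\begin{proof}
\textit{Step 1: The unconditional law.} Separate the first $k$ spins from the others. Up to $O(N^{-1/2})$, the Hamiltonian $\beta H_A$ is an SK Hamiltonian on $N-k$ spins at inverse temperature $\beta\sqrt{1-k/N}$, plus the term $\sum_{i\le k}\sigma_iz_i$ with $z_i=\beta\sum_{j>k}A_{ij}\sigma_j$. By Lemma~\ref{lem:logconcave}(iii), we may replace this inverse temperature by $\beta$. By (A) and continuity, the spins $(\sigma^\ell_i)_{i\le k,\ell\le n}$ converge in law to conditionally independent signs with means $s_\ell\tanh z_i(y^\ell)$, where the $y^\ell$ are sampled as in (B).

Given $(X^\ell_{r_*})_\ell$, the $S^\ell$ are independent signs with means $\tanh X^\ell_{r_*}$. So by (B), the $k$ limiting columns are conditionally independent with law $\ty_{\br,s}$. Since the sites are exchangeable, all moments of $\ty(\bs)$ converge, and $\ty(\bs)\to\ty_{\br,s}$ in law.

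\textit{Step 2: Reduction to the cascade.} Since $G_A$ is even, we may assume that $\psi$ is invariant under flipping each replica. Then $\psi(\ty_{\br,s})=\phi(\br/\beta^2)$ for a continuous function $\phi$, which we extend to all arrays. Adding a constant, we assume that $\phi\ge1$. Step~1 and \eqref{eq:overlap} show that $\psi(\ty(\bs))-\phi(|R|)\to0$ in $L^2$. It remains to show that $\Var\E[f(A)\mid J]\to0$, where $f(A)=\E[\phi(|R|)\mid A]$.

Let $A_t=tA+\sqrt{1-t^2}A'$, with $A'$ an independent GOE matrix. By the Hermite expansion, $c_N(t)=\Cov(f(A),f(A_t))$ is non-decreasing on $[0,1]$. The variance we need is $c_N(1-\eps)$. Fix $a>0$ and let $1-t_N^2=2a^2/(\beta^2N)$. Then
\[
\beta H_{A_{t_N}}=\beta t_NH_A+ag,
\]
where $g$ is an independent Gaussian field whose covariance is the squared overlap. By Lemma~\ref{lem:logconcave}(iii), (A) and continuity,
\begin{equation}\label{eq:cov}
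\limsup_{N\to\infty}c_N(1-\eps)\le\lim_{N\to\infty}c_N(t_N)=\Cov\big(\langle\phi\rangle_0,\langle\phi\rangle_a\big).
\end{equation}
Here $\langle\cdot\rangle_a$ is the average over replicas from $G$ reweighted by $e^{ag(y)}$, and $g$ has covariance $(y\cdot y')^2$. Since $A_{t_N}$ is a GOE matrix, the same argument shows that the law of $Q$ under $\E\langle\cdot\rangle_a$ does not depend on $a$.

\textit{Step 3: The covariance vanishes as $a\to\infty$.} Fix $q\in[0,q_*]$. Put $c(x)=\min(x,q)^2$, $c_{\ell,\ell'}=c(Q_{\ell,\ell'})$ and $\bar c=\int c\dd\zeta$. Both $c(x)$ and $x^2-c(x)$ are non-negative and non-decreasing on $[0,q_*]$. By ultrametricity we can write $g=g_1+g_2$ with independent Gaussian summands, where $g_1$ has covariance $c(y\cdot y')$. For a bounded continuous function $\Psi$ of the overlaps of $m$ replicas, Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
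\E\big[\langle\Psi\,g_1(y^1)\rangle_a\,\big|\,G\big]=a\,\E\Big[\Big\langle\Psi\Big(q^2+\sum_{\ell=2}^mc_{1,\ell}-m\,c_{1,m+1}\Big)\Big\rangle_a\,\Big|\,G\Big].
\end{equation}
In particular, $\E\langle g_1\rangle_a=a(q^2-\bar c)$. Integrating by parts twice and using the Ghirlanda--Guerra identities for $Q$, we get
\[
\E\langle g_1^2\rangle_a=q^2+a^2\,\E\big\langle(q^2-c_{1,2})(q^2+c_{1,2}-2c_{1,3})\big\rangle_a=q^2+a^2(q^2-\bar c)^2 .
\]
So $g_1(y^1)$ has variance at most one for every $a$. We multiply \eqref{eq:ibp} by the bounded, $G$-measurable density $\omega=\langle\phi\rangle_0/\E\langle\phi\rangle_0$, and replace $g_1(y^1)$ by its mean. This gives
\[
\E\Big[\omega\Big\langle\Psi\Big(\bar c+\sum_{\ell=2}^mc_{1,\ell}-m\,c_{1,m+1}\Big)\Big\rangle_a\Big]=O(1/a).
\]
As $q$ varies, the functions $c$ and the constants span a dense subspace of $C[0,q_*]$. Hence every limit, as $a\to\infty$, of the law of $Q$ under $\E[\omega\langle\cdot\rangle_a]$ has overlap distribution $\zeta$ (take $m=1$) and satisfies the Ghirlanda--Guerra identities. It is also ultrametric, so (C) gives $\E[\omega\langle\phi\rangle_a]\to\E\langle\phi\rangle_0$. Thus the right side of \eqref{eq:cov} tends to zero.
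\end{proof}

We can now prove synchronization when the type is nearly fixed. The order of the choices matters. The program $F$ is chosen first, and the much longer program $F_\sharp$ is chosen last.

\begin{lem}\label{lem:transport}
For every $\delta>0$ there is a program $F$, with values in $[-1,1]^N$ and $\|\bar F^\ell-S^\ell\|_{L^2}<\delta$, such that the following holds for every $n$ and every small enough $\kappa>0$. Let $\br$ be any tree and $s\in\{\pm1\}^n$. Let $\mathcal C$ be a set of types within distance $\kappa$ of $\ty_{\br,s}$, with $\liminf_N\pP(\ty(\bs)\in\mathcal C)>0$. Then the law of $(J,\bs)$ conditioned on $\ty(\bs)\in\mathcal C$ can be coupled with an $\br$-seed $B$, independent of $J$, so that
\[
\limsup_{N\to\infty}\E\|\sigma^\ell-s_\ell F(J,B^\ell)\|_N\le3\delta\qquad\text{for all }\ell\le n .
\]
\end{lem}

\begin{proof}
Choose $F$ by Lemma~\ref{lem:fixed}(ii). The norm $\|w\|_N$ of its Gaussian inputs converges to a constant. So with probability tending to one, the right side of \eqref{eq:lip} is at most $C(\|w-w'\|_N+\|J-J'\|)$, where $C$ depends only on $F$. By Lemma~\ref{lem:fixed}(iii), we can choose $\eps_1<\eps$ so close to $\eps$ that $\bar F^\ell$ is also within $\delta$ of the variable $S^\ell$ for the noise level $\eps_1$, and that
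\[
\tau:=1-\frac{1-\eps}{1-\eps_1}\qquad\text{satisfies}\qquad6C\sqrt\tau\le\delta .
\]
Below, $C_1,C_2,\dots$ depend only on $\beta$, $n$ and $F$.

\textit{Step 1: Moving the disorder.} Apply Lemma~\ref{lem:embed} at level $\eps_1$ with $\eta=\kappa$, and call the resulting variables $(J_\sharp,K_\sharp,B_\sharp,\bs_\sharp)$. We multiply $\sigma^\ell_\sharp$ by $s_\ell$, which does not change the relative entropy. Let $w=(w^\ell)_{\ell\le n}$ be the inputs that $F$ reads from $B_\sharp$. By Lemma~\ref{lem:SE},
\begin{equation}\label{eq:coarse}
\E\|\sigma^\ell_\sharp-s_\ell F(J_\sharp,w^\ell)\|_N\le\delta+2\kappa+o(1),
\end{equation}
and the expected distance from $\ty(\bs_\sharp)$ to $\ty_{\br,s}$ is at most $n\kappa^2+o(1)$.

Let $(J_1,K_1,\bs)$ have the true law at level $\eps_1$, conditioned on $\ty(\bs)\in\mathcal C$. Given $\bs$, the matrices still have law $\pi_{\bs}$. Both $\bs$ and $\bs_\sharp$ are exchangeable over the sites, so each is uniform given its type. We can therefore couple them so that $d(\bs,\bs_\sharp)$ is the distance between their types. For large $N$ this gives $\E d(\bs,\bs_\sharp)\le C_1\kappa$. By the chain rule for relative entropy,
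\[
\E\KL\big(\Law(J_\sharp,K_\sharp\mid\bs_\sharp)\,\big|\,\pi_{\bs_\sharp}\big)\le\kappa N .
\]
Using parts (i) and (ii) of Lemma~\ref{lem:logconcave}, we extend the coupling to the matrices so that
\begin{equation}\label{eq:move}
\E|J_1-J_\sharp|_*^2\le C_2\kappa N .
\end{equation}
We then attach $w$ according to its conditional law given $(J_\sharp,K_\sharp,\bs_\sharp)$.

\textit{Step 2: Restoring independence.} The inputs $w$ are independent of $J_\sharp$, but perhaps not of $J_1$. Let $J_0$ be a fresh GOE matrix and put
\[
J=\sqrt{1-\tau}\,J_1+\sqrt\tau\,J_0 .
\]
Since $(1-\tau)(1-\eps_1)=1-\eps$, the pair $(J,\bs)$ has exactly the conditioned law at level $\eps$. We bound the mutual information between $w$ and $J$ by comparing $J$ with $\sqrt{1-\tau}J_\sharp+\sqrt\tau J_0$. The convexity of relative entropy, the formula for a Gaussian shift, and \eqref{eq:move} give
\[
I(w;J)\le I(w;J\mid J_\sharp)\le\frac{\E|J_1-J_\sharp|_*^2}{2\tau}\le\frac{C_2\kappa N}{2\tau}.
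\]
The law of $w$ is Gaussian, with covariance bounded in terms of $n$ and $F$. We apply the Gaussian transport inequality conditionally on $J$. It produces a copy $w'$ of $w$ that is independent of $J$ and satisfies $\E\|w-w'\|_N^2\le C_3\kappa/\tau$. We extend $w'$ to an $\br$-seed $B$ independent of $J$.

\textit{Step 3: Conclusion.} We conditioned on an event of probability bounded below, so $J$, $J_1$, $J_0$ and $J_\sharp$ all have norm at most $3$ with probability tending to one. On this event, $\|J-J_\sharp\|\le6\sqrt\tau+\sqrt{2/N}\,|J_1-J_\sharp|_*$. Combining \eqref{eq:lip}, \eqref{eq:coarse} and the bounds above,
\[
\limsup_{N\to\infty}\E\|\sigma^\ell-s_\ell F(J,B^\ell)\|_N\le2\delta+2\kappa+2\sqrt{C_1\kappa}+C\sqrt{2C_2\kappa}+C\sqrt{C_3\kappa/\tau}.
\]
This is at most $3\delta$ when $\kappa$ is below a threshold that does not depend on $\br$, $s$ or $\mathcal C$.
\end{proof}

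It remains to put the different types together, with the weights given by Lemma~\ref{lem:types}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $F$ from Lemma~\ref{lem:transport} with $\delta_0=\delta/8$ in place of $\delta$, and fix $n$. The inputs that $F$ reads from an $\br$-seed can be written, site by site, as $\Theta(\br)^{1/2}z$. Here $z$ is standard Gaussian, and $\Theta(\br)$ is a covariance matrix of fixed size that is continuous in $\br$.

Sample $(U,s)$ and put $\br=\beta^2\zeta^{-1}(U)$. Partition the simplex of types into finitely many cells $\mathcal C_a$ of diameter at most $\kappa$, whose boundaries have probability zero for $\ty_{\br,s}$. Let $p_a=\pP(\ty_{\br,s}\in\mathcal C_a)$. By Lemma~\ref{lem:types},
\begin{equation}\label{eq:cells}
\pP(\ty(\bs)\in\mathcal C_a\mid J)\to p_a\qquad\text{in }L^1 .
\end{equation}
For each pair $(a,s)$ of positive probability, fix a tree $\br_{a,s}$ with $\ty_{\br_{a,s},s}\in\mathcal C_a$.

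Given $(U,s)$, let $\mathcal C_a$ be the cell containing $\ty_{\br,s}$. Sample $(J,\bs)$ and the inputs from the coupling that Lemma~\ref{lem:transport} provides for $(\br_{a,s},s,\mathcal C_a)$. Write the inputs as $\Theta(\br_{a,s})^{1/2}z$ with $z$ independent of $J$, and then replace them by $\Theta(\br)^{1/2}z$. By \eqref{eq:overlap}, the entries of $\br$ and $\br_{a,s}$ differ by at most $2\beta^2\kappa$. For small $\kappa$, \eqref{eq:lip} shows that this replacement adds at most $\delta_0+o(1)$ to the expected error. Since the error is at most $2$, its second moment is at most $8\delta_0+o(1)=\delta+o(1)$. Moreover, $\ty(\bs)$ and $\ty_{\br,s}$ lie in the same cell, so
\[
|R_{\ell,\ell'}-s_\ell s_{\ell'}\zeta^{-1}(U_{\ell,\ell'})|\le2\kappa .
\]

By \eqref{eq:cells}, the law of $(J,\bs)$ in this construction is within $o(1)$ of the true law in total variation. For the same reason, the law of $J$ given $(U,s)$ is within $o(1)$ of the GOE law. Also, $z$ is standard Gaussian and independent of $(J,U,s)$. We replace the marginal law of $J$ by the GOE law. Then, conditionally on $J$, we correct the laws of $\bs$ and of $(U,s,z)$ by maximal couplings. This changes the variables on an event of probability $o(1)$. Afterwards $(J,\bs)$ has exactly the true law, and $(U,s,z)$ has the right law and is independent of $J$.

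Finally, we extend the inputs to a seed $B$, and we sample $K$ from its conditional law given $(J,\bs)$. Letting $\kappa$ tend to zero slowly with $N$ gives all three properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Let $F$ be the program just constructed, for an accuracy $\delta'\in(0,1)$.

\medskip\noindent
\textbf{Part 1:} Extend $\phi_N(J,\cdot)$ to $(\R^N)^n$ with the same bound and Lipschitz constant, and let
\[
\hat\phi=\phi_N\big(J,(s_1s_\ell F(J,B^\ell))_{\ell\le n}\big).
\]
Since $\phi_N(J,\bs)=\phi_N(J,s_1\bs)$, Theorem~\ref{thm:main} gives $\limsup_N\E(\phi_N(J,\bs)-\hat\phi)^2\le n^2\delta'$. Condition on $(J,U,s)$, with $\|J\|\le3$. By \eqref{eq:lip}, $\hat\phi$ is an $O(N^{-1/2})$-Lipschitz function of the Gaussian vector $z$, so its conditional variance is $O(1/N)$. Its conditional mean is a function of $J$, $\br$ and $(s_1s_\ell)_\ell$. By \eqref{eq:lip} again, this function is continuous in $\br$, uniformly in $N$ and $J$.

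The tree closest to $\beta^2|R|$ differs from $\br$ by $o(1)$ in probability. Since $\zeta(\{0\})=0$, we also have $\sgn R_{1,\ell}=s_1s_\ell$ with probability tending to one. So $\hat\phi$ is within $o(1)$ in $L^2$ of a function of $(J,R)$. The upper limit of the expected conditional variance is thus at most $n^2\delta'$, and $\delta'$ is arbitrary.

\medskip\noindent
\textbf{Part 2:} Choose $F_*$ by Lemma~\ref{lem:fixed}(ii), with limit value within $\delta'$ of $M^\ell_{r_*}$, and let $\kappa<q_*$. Apply Theorem~\ref{thm:main} to $k\ge n$ replicas, and relabel them at random to make the coupling exchangeable. Let $I$ consist of $\ell$ and of those $\ell'$ with $s_{\ell'}=s_\ell$ and $\zeta^{-1}(U_{\ell,\ell'})>q_*-\kappa$. We compare the four vectors
\[
m_\kappa(\sigma^\ell),\qquad\frac1{|I|}\sum_{\ell'\in I}\sigma^{\ell'},\qquad\frac{s_\ell}{|I|}\sum_{\ell'\in I}F(J,B^{\ell'}),\qquad s_\ell F_*(J,B^\ell).
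\]
Since $\zeta$ has no atom at $q_*-\kappa$, we have $I=\{\ell':R_{\ell,\ell'}>q_*-\kappa\}$ with probability tending to one. Given $A$, $\sigma^\ell$ and the latter set, its other replicas are independent with mean $m_\kappa(\sigma^\ell)$. So the mean square distance between the first two vectors is at most $C\,\E|I|^{-1}+o(1)$.

By ultrametricity, the sets $I$ partition the replicas. Exchangeability and Jensen's inequality then bound the mean square distance between the second and third vectors by $\delta'+o(1)$.

For the last two vectors, we apply Lemma~\ref{lem:SE} conditionally on $(U,s)$. Their distance is at most $2\delta'+(2\kappa+|I|^{-1})^{1/2}+o(1)$, because in $L^2(\Omega)$
\[
\Big\|\frac1{|I|}\sum_{\ell'\in I}S^{\ell'}-M^\ell_{r_*}\Big\|_{L^2}^2\le q_*+\frac1{|I|}-2(q_*-\kappa)+q_*=2\kappa+\frac1{|I|} .
\]
The total mean square error is at most $C(\delta'+\kappa+\E|I|^{-1})+o(1)$, with $C$ absolute. Since $G$ charges every neighborhood of a sampled point, $\E|I|^{-1}\to0$ as $k\to\infty$. It remains to take $\delta'$ and $\kappa$ small and $k$ large.

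\medskip\noindent
\textbf{Part 3:} Take $\delta'=\delta$. The algorithm samples $U$, $s$ and the $O(N)$ Gaussian inputs, and returns $(s_\ell\sgn F(J,B^\ell))_{\ell\le n}$. Since $(U,s,B)$ is independent of $J$, Theorem~\ref{thm:main} couples $\nu_J$ with $\E[G_A^{\otimes n}\mid J]$ conditionally on $J$. The fraction of sites at which the $\ell$-th output differs from $\sigma^\ell$ is at most $\|\sigma^\ell-s_\ell F(J,B^\ell)\|_N^2$.
\end{proof}

\end{document}
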